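\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{rem}[defn]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Characterization of Exact Velocity Turnpikes in Singular Optimal Control Problems of Well-Defined Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Velocity turnpike theorems state that long optimal motions of a system with symmetry stay close to a trim primitive. We determine when they follow trims exactly.
We consider input-affine problems with bounded inputs, translation symmetry and a distant target. They are assumed to be strictly dissipative with respect to finitely many interior trims and to satisfy controllability conditions. At each of these trims, the $m$ inputs are assumed to have well-defined orders $k_1,\dots,k_m$ and to satisfy the strengthened generalized Legendre--Clebsch condition.
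For any number of inputs and any orders, every optimal solution then consists of boundedly many singular arcs and of maneuvers of bounded total duration. The singular arcs are exact trims if $k_1+\dots+k_m$ equals the dimension of the reduced state space. For a single optimal trim, this condition is also necessary.
As an application, we show that shortest planar paths to distant targets, with a bound on an arbitrary derivative of the curvature, are straight except for two end pieces of bounded length.
\end{abstract}

\section{Introduction}

Many planning methods for mechanical systems assemble a motion from a few simple pieces. Their model is the theorem of Dubins \cite{Dubins}, by which the shortest path of a car to a distant target is a turn, a straight segment and another turn. In the maneuver automata of \cite{FDF}, the segment is replaced by a \emph{trim primitive}, i.e.\ a motion along a symmetry with constant input, and trims are joined by short maneuvers. Faulwasser, Fla\ss{}kamp, Ober-Bl\"obaum and Worthmann \cite{FFOW} asked when it is optimal to move on trims. They related dissipativity to \emph{velocity turnpikes}, along which optimal solutions stay close to a trim. They also defined \emph{exact} velocity turnpikes, along which the trim is actually followed, and left their analysis open.

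Subsequent work has concentrated on closeness. It covers manifolds of trims \cite{Manifold}, bounds of order $1/T$ under terminal constraints \cite{Trelat}, and exponential bounds after symmetry reduction \cite{FMOW}; see \cite{FG,TZsurvey} for overviews. Following \cite{TZ}, such bounds are derived from the strong Legendre condition. Under this condition, extremals near the turnpike solve a smooth differential equation, so they cannot reach one of its equilibria in finite time. We therefore turn to singular problems, in which the input is bounded and enters affinely, as it does for Dubins' car.

Exact turnpikes are classical for singular problems with a scalar state \cite{CHL}. The closest earlier result is due to Faulwasser and Bonvin \cite{FB}, see also \cite{FG}. For a class of problems whose only singular arc is a steady state, they show that turnpikes are exact if they exist. The idea that exactness comes from a purely algebraic optimality system is theirs. Zelikin and Borisov \cite{ZB} construct extremals that enter singular arcs of order two by chattering, and they solve a number of further model problems. An exponential turnpike along singular arcs is obtained for a biological model in \cite{Caillau}. The drop of order in unconstrained singular linear-quadratic problems is studied in \cite{FLT}, and exactness caused by non-smooth costs in \cite{GSZ}.

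In a general input-affine problem, dissipativity controls the state but not the input, because fast switching costs almost nothing. One has to exclude that the input keeps switching throughout the horizon, and for high orders or several inputs the switching pattern is not known. The present paper does this without determining the pattern. Our hypotheses are strict dissipativity with respect to $N$ interior trims, controllability, and well-defined orders $k_1,\dots,k_m$ with a positive definite Legendre--Clebsch matrix. For distant targets in the directions served by these trims, and a reduced state of dimension $n$, we prove the following.
\begin{itemize}
\item Every optimal solution consists of at most $N(N+1)/2$ singular arcs and of maneuvers whose total duration is bounded independently of the target. If $\sum_i k_i=n$, the arcs are exact trims. Otherwise, under a hyperbolicity condition, they are exponentially close to trims (Theorem~\ref{thm:main}).
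\item If $\sum_i k_i<n$ and the target lies in the direction of the trim, then from most nearby initial states the optimal solutions contain no trim at all (Theorem~\ref{thm:converse}). For $N=1$, exactness is therefore equivalent to $\sum_i k_i=n$, and to the constancy of one explicit determinant (Corollary~\ref{cor:iff}).
\end{itemize}
The main step is to show that \emph{every} extremal near such a trim becomes singular in finite time. For this we adapt the energy method by which Bernis \cite{Bernis} proved compactness of the support for higher-order elliptic problems, see also \cite{ADS}.

Section~\ref{sec:prelim} introduces the problem and the notion of order. Section~\ref{sec:diss} derives the coarse structure of optimal solutions from dissipativity, and Section~\ref{sec:nco} reduces the optimality conditions near a trim. The main theorems follow in Section~\ref{sec:main}, examples in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

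\section{Preliminaries}\label{sec:prelim}

\subsection{Symmetry and Trims}

Let $M$ be a connected Riemannian manifold of dimension $n$. We consider systems
\[
\dot q=g(x,u),\qquad \dot x=f(x,u),\qquad (q,x)\in\R^d\times M,
\]
which are invariant under translations of $q$. In \cite{FFOW}, the reduced state $x$ is the velocity. Here it may also contain orientations and shape variables.

Let $\X\subseteq M$ be closed and let $\U\subset\R^m$ be compact and convex. The maps $f$, $g$ and the stage cost $\ell$ are smooth and \emph{affine in $u$}, and $g$ and $\ell$ are bounded on $\X\times\U$. An \emph{arc} $\gamma$ is a solution $(x,u)$ of $\dot x=f(x,u)$ on a compact interval, with measurable $u$ and values in $\X\times\U$. Its \emph{displacement} is $q[\gamma]=\int g(x,u)\dt$. Statements about inputs are understood almost everywhere.

Given $x_0,x_T\in\X$ and $Q\in\R^d$, the Optimal Control Problem (OCP) is
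\begin{equation}\label{eq:OCP}
\text{minimize }\int_0^T\ell(x,u)\dt\quad\text{over all $T$ and all arcs $\gamma$ from $x_0$ to $x_T$ with }q[\gamma]=Q.
\end{equation}
We assume that $\inf\ell>0$, as in time-optimal control, or that the first component of $g$ is identically $1$. In the second case, $Q$ prescribes the horizon. We also assume that \eqref{eq:OCP} has a solution whenever it is feasible. Filippov's theorem guarantees this for compact $\X$ and in all examples below.

A \emph{trim} is a pair $(\hat x,\hat u)\in\X\times\U$ with $f(\hat x,\hat u)=0$. An arc \emph{follows} it on an interval if $(x,u)\equiv(\hat x,\hat u)$ there. Then $q$ moves with constant velocity.

\begin{defn}[Exact velocity turnpike]\label{def:exact}
Let $\X_0\subseteq\X$ and let $\bar Q\in\R^d$ be a unit vector. OCP~\eqref{eq:OCP} has an \emph{exact velocity turnpike in direction $\bar Q$} if there are $R,\delta,\tau,N_*>0$ with the following property. Whenever
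\begin{equation}\label{eq:data}
x_0,x_T\in\X_0,\qquad |Q|\ge R,\qquad \bigl|Q/|Q|-\bar Q\bigr|\le\delta,
\end{equation}
the OCP is feasible, and every optimal solution follows trims on at most $N_*$ intervals whose complement in $[0,T]$ has measure at most $\tau$.
\end{defn}

In contrast to \cite{FFOW}, and as in \cite{Trelat}, the trims may depend on the data. This is necessary even for Dubins' car, whose straight segment turns with the target.

\subsection{Singular Trims and Their Order}

Let $H=\ell+\lambda^\top g+p^\top f$, where the adjoint $\lambda$ of $q$ is constant. An \emph{extremal} is an arc together with $\lambda$ and $p(\cdot)$ such that $\dot p=-H_x$ and $u(t)$ minimizes $H$ over $\U$. It is \emph{singular} where $H_u=0$. Constant singular extremals are the solutions of
\begin{equation}\label{eq:KKT}
f=0,\qquad H_x=0,\qquad H_u=0.
\end{equation}
These are the optimality conditions for minimizing $\ell+\lambda^\top g$ over interior trims.

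We regard $(\ell,g,f)$ as a vector field on $\R^{1+d}\times M$. The coordinate $\mathbf q\in\R^{1+d}$ consists of the accumulated cost and of $q$. Lie brackets are $[X,Y]=DY\,X-DX\,Y$.

\begin{defn}[Order]\label{def:order}
A solution $(\bar x,\bar u,\bar p,\bar\lambda)$ of \eqref{eq:KKT} has \emph{order} $(k_1,\dots,k_m)$, with all $k_i\ge1$, if near $\bar x$ there is a smooth invertible feedback $\tilde u=a(x)+b(x)u$ with the following properties. Write $(\ell,g,f)=X_0+\sum_i\tilde u_iX_i$, and put $X_i^0=X_i$ and $X_i^{l+1}=[X_i^l,X_0]$.
\begin{enumerate}
\item[(i)] The fields $X_i^l$ with $1\le i\le m$ and $0\le l<k_i$ commute, and their projections to $T_{\bar x}M$ are linearly independent.
\item[(ii)] The matrix $K_{ii'}=\bigl\langle(1,\bar\lambda,\bar p),[X_{i'}^{k_{i'}-1},X_i^{k_i}](\bar x)\bigr\rangle$ is positive definite.
\end{enumerate}
The number $\kappa=\sum_ik_i\le n$ is the \emph{total order}.
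\end{defn}

For $m=1$, this is, up to feedback, the classical intrinsic order \cite{Lewis,ZB} together with the strengthened generalized Legendre--Clebsch condition \cite{KKM}. For $m=k_1=1$, condition (i) only says that $f_u(\bar x)\ne0$. The next lemma is a form of the iterated Goh transformation \cite{Goh}.

\begin{lemma}[Normal form]\label{lem:nf}
Under condition (i), there are coordinates $x=(\eta,\xi)\in\R^{n-\kappa}\times\R^\kappa$ centered at $\bar x$ and a smooth map $\Sigma$ such that
\begin{equation}\label{eq:nf}
\tfrac{\mathrm d}{\mathrm dt}\bigl(\mathbf q-\Sigma(x)\bigr)=G(\eta,y),\qquad\dot\eta=F(\eta,y),\qquad\dot\xi_{il}=\xi_{i,l+1}+\psi_{il}(\eta,y)
\end{equation}
for $1\le l\le k_i$. Here $y=(\xi_{11},\dots,\xi_{m1})$, and $\xi_{i,k_i+1}$ stands for $\tilde u_i(x,u)$.
\end{lemma}
\begin{proof}
The fields in (i) and the translations $\partial_{\mathbf q}$ commute and are independent. Hence there is a chart $(\mathbf q',\eta,\xi)$ with $\partial_{\mathbf q'}=\partial_{\mathbf q}$ and $\partial_{\xi_{il}}=X_i^{k_i-l}$. The functions $\eta$, $\xi$ and $\Sigma=\mathbf q-\mathbf q'$ are annihilated by $\partial_{\mathbf q}$, so they depend on $x$ only. For $l\ge2$ we have $[\partial_{\xi_{il}},X_0]=\partial_{\xi_{i,l-1}}$. Thus the coefficients of $X_0-\sum_i\sum_{l\ge2}\xi_{il}\partial_{\xi_{i,l-1}}$ depend only on $(\eta,y)$.
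\end{proof}

\section{Dissipativity and Concatenation of Turnpikes}\label{sec:diss}

Fix trims $(\bar x_j,\bar u_j)\in\operatorname{int}\X\times\operatorname{int}\U$, $j=1,\dots,N$, with distinct $\bar x_j$, and a unit vector $\bar Q$. Let $\dist(x)$ be the distance from $x$ to $\{\bar x_1,\dots,\bar x_N\}$. Put
\[
\bar g_j=g(\bar x_j,\bar u_j),\qquad V_j=\R\bar g_j+Dg(\ker Df),\qquad N_*=N(N+1)/2,
\]
where the derivatives are taken with respect to $(x,u)$ at the $j$th trim. The space $V_j$ consists of the first-order changes of displacement obtained by varying this trim and its duration. We call $\J\subseteq\{1,\dots,N\}$ \emph{carrying} if $\bar Q$ is a non-negative combination of the $\bar g_j$ with $j\in\J$. The following assumptions are in force through Section~\ref{sec:main}.

\begin{itemize}
\item[(A1)] \emph{Strict dissipativity.} There is $\bar\lambda\in\R^d$ such that $w=\ell+\bar\lambda^\top g$ vanishes at the $N$ trims. There are a bounded $S:\X\to\R$ and a continuous, strictly increasing $\alpha$ with $\alpha(0)=0$ such that every arc $\gamma$ on $[t_1,t_2]$ satisfies
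\[
D[\gamma]:=\int_{t_1}^{t_2}w(x,u)\dt+S(x(t_1))-S(x(t_2))\ \ge\ \int_{t_1}^{t_2}\alpha(\dist(x))\dt.
\]
\item[(A2)] \emph{Controllability.} At each of the $N$ trims, $(A,B)=(f_x,f_u)$ satisfies the Kalman condition. The set $\X_0$ is a neighborhood of each $\bar x_j$, and every point of $\X_0$ can be steered to every other by an arc of duration at most $T_0$.
\item[(A3)] \emph{Target direction.} There is a carrying set, and $\sum_{j\in\J}V_j=\R^d$ for every carrying set $\J$.
\end{itemize}
By (A1), $w\ge0$ on all trims, and by (A2), $Df$ is onto at $(\bar x_j,\bar u_j)$. Hence there is a unique $\bar p_j$ such that $(\bar x_j,\bar u_j,\bar p_j,\bar\lambda)$ solves \eqref{eq:KKT}.
\begin{itemize}
\item[(A4)] \emph{Order.} Each of these $N$ solutions has an order in the sense of Definition~\ref{def:order}. Its total order is denoted by $\kappa_j$.
\end{itemize}

The term $\bar\lambda^\top g$ in the supply rate accounts for the terminal constraint on $q$. For fixed data, $D$ differs from the cost by a constant, so optimal solutions minimize $D$. Moreover, $D$ is non-negative and additive under concatenation.

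All radii $\rho$ below are so small that the closed $\rho$-balls around the $\bar x_j$ are disjoint compact subsets of $\operatorname{int}\X$, each contained in a chart. An arc inside the $j$th ball has \emph{type} $j$. We use three elementary facts.
\begin{itemize}
\item[(F1)] By the Kalman condition and the implicit function theorem, any two points near $\bar x_j$ are joined by an arc of duration $1$ that depends smoothly on them and is the trim when both equal $\bar x_j$. We call it a \emph{link}. Applying (A1) to links to and from $\bar x_j$ shows that $S$ is continuous at $\bar x_j$. So $D$ of a link tends to $0$ as its endpoints tend to $\bar x_j$.
\item[(F2)] There is $c_\rho>0$ such that $D[\gamma]\ge c_\rho$ for every arc that meets $\{\dist\ge\rho\}$ and either meets $\{\dist\le\rho/2\}$ or has duration at least $1$. Indeed, $f$ is bounded on the balls, so the time which such an arc spends in $\{\dist\ge\rho/2\}$ is bounded below.
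\item[(F3)] If the states of a sequence of arcs on $[0,L]$ converge uniformly to $\bar x_j$, then the inputs converge weakly-$*$ to $\bar u_j$, and the displacements converge to $L\bar g_j$. Indeed, any weak-$*$ limit satisfies $f(\bar x_j,u)=0$, and $B$ is injective by (A4).
\end{itemize}

First we show that an error in the displacement can be corrected cheaply.

\begin{lemma}[Correction of the displacement]\label{lem:corr}
For every $\varepsilon>0$ there is $L>2$ such that the following holds for all sufficiently small $\beta>0$. Call an arc of duration $L$ with $D\le\beta$ a \emph{window}. Let $\J$ be carrying, let $\gamma_j$ be a window of type $j$ for each $j\in\J$, and let $|\Delta|\le1$. Then there are arcs $\gamma_j'$ with the same endpoints as $\gamma_j$ such that
\[
\sum_{j\in\J}q[\gamma_j']=\sum_{j\in\J}q[\gamma_j]+\Delta,\qquad\sum_{j\in\J}D[\gamma_j']\le\varepsilon.
\]
\end{lemma}
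\begin{proof}
The trims near the $j$th one form a manifold with tangent space $\ker Df$. Parametrize it by $\sigma_j$, with $\sigma_j=0$ at $(\bar x_j,\bar u_j)$, and write $g_j(\sigma_j)$ and $w_j(\sigma_j)$ for the values of $g$ and $w$. Since $w_j\ge0=w_j(0)$, we have $w_j=O(|\sigma_j|^2)$. By (A3), there are smooth functions $s_j(z)$ and $\sigma_j(z)$ of small $z\in\R^d$ with $s_j(0)=1$, $\sigma_j(0)=0$ and
\[
\sum_{j\in\J}s_j(z)\,g_j(\sigma_j(z))=\sum_{j\in\J}\bar g_j+z.
\]
For $|z|\le2/(L-2)$, let $\gamma_j'$ consist of a link from the initial point of $\gamma_j$ to the trim $\sigma_j(z)$, this trim for the time $(L-2)s_j(z)$, and a link to the final point of $\gamma_j$. The total displacement changes by $(L-2)z+\operatorname{err}(z)$ with a continuous error term.

Choose $L$ large and then $\beta$ small. By (F1)--(F3), we have $|\operatorname{err}|\le1$, and the links contribute at most $\varepsilon/2$ to $D$. The trims contribute $O(1/L)\le\varepsilon/2$. Brouwer's theorem gives a $z$ with $z=(\Delta-\operatorname{err}(z))/(L-2)$.
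\end{proof}

Consequently, an arbitrary error $\Delta$ can be corrected at the price $\varepsilon\lceil|\Delta|\rceil$, provided that the arc contains $\lceil|\Delta|\rceil$ non-overlapping windows of each type in a carrying set.

\begin{prop}[Dissipativity $\Rightarrow$ boundedly many turnpike arcs]\label{prop:coarse}
For every small $\rho>0$ there are $R,\delta,\tau>0$ such that \eqref{eq:OCP} is feasible for all data \eqref{eq:data} and the following holds. Every optimal solution satisfies $\dist(x)\le\rho$ on at most $N_*$ disjoint intervals whose complement has measure at most $\tau$. The types of those intervals that have length at least $1$ form a carrying set.
\end{prop}
\begin{proof}
Landau symbols refer to $|Q|\to\infty$ and $Q/|Q|\to\bar Q$, uniformly in $x_0,x_T\in\X_0$. We fix a small $\rho'<\rho/2$, then a small $\varepsilon$, and then $L$ and $\beta<c_{\rho'}$ from Lemma~\ref{lem:corr}. The constants $C$ below do not depend on these choices.

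\emph{Step 1: an upper bound.} Write $\bar Q=\sum_{j\in\J}s_j\bar g_j$ with all $s_j>0$. By (A2), we can join $x_0$, the points $\bar x_j$ with $j\in\J$, and $x_T$, waiting on the $j$th trim for the time $s_j|Q|$. This arc has $D=O(1)$ and displacement $Q+o(|Q|)$, and Lemma~\ref{lem:corr} corrects the error. So the OCP is feasible, and every optimal solution $\gamma^\star$ has $D[\gamma^\star]=o(|Q|)$. Its duration is $T=O(|Q|)$. This is clear for a prescribed horizon, and otherwise it follows from $T\inf\ell\le D[\gamma^\star]-\bar\lambda^\top Q+O(1)$.

\emph{Step 2: there are enough windows.} Cut $\gamma^\star$ into pieces of duration $L$ and a shorter remainder. Let $n_j$ of the pieces be windows of type $j$. For each fixed $\beta'>0$, all but $o(|Q|)$ pieces have $D\le\beta'$. By (F2) and (F3), it follows that $Q=L\sum_jn_j\bar g_j+o(|Q|)$. The vector $\bar Q$ has positive distance from the cones generated by the non-carrying sets. Hence, for some $c>0$, the set $\{j:n_j\ge c|Q|\}$ is eventually carrying. The windows of $\gamma^\star$ therefore suffice to correct any error of size $o(|Q|)$.

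\emph{Step 3: the number of excursions.} An \emph{excursion} is a component of $\{t\in[0,T]:\dist(x(t))>\rho'\}$ that contains $0$, or $T$, or a time with $\dist>\rho$. It is \emph{inner} if it contains neither $0$ nor $T$. Let $\nu$ be the number of inner excursions, and let $T_e$ be the total length of all excursions. The rest of $[0,T]$ consists of $\nu+1$ closed intervals, which we call \emph{stays}. We have $\dist\le\rho$ on each stay and $\dist\le\rho'$ at its endpoints. Every window lies in a stay.

An excursion $I$ has $D\ge\alpha(\rho')|I|$, and an inner one also has $D\ge c_\rho$. Thus $\nu+T_e=o(|Q|)$.

The types of the stays form a walk on $\{1,\dots,N\}$ whose edges are the inner excursions. Cut this walk at the first occurrence of each type, and erase the loops in each part. The new walk has the same endpoints and visits the same types. Its number of edges is at most
\[
1+2+\dots+(N-1)+(N-1)=N_*-1.
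\]
Suppose that $\nu\ge N_*$. Then at least $\nu/N_*$ edges were erased. Let $T_e'$ be their total length.

Build an arc from $x_0$ to $x_T$ out of the remaining excursions and \emph{all} stays, inserting each stay where the new walk visits its type. At most $3\nu$ links are needed to join the pieces. By (F1), each link has $D\le c_\rho/(12N_*)$ if $\rho'$ is small. The displacement of a piece does not depend on its position in the sequence, so the total displacement changes by at most $C(\nu+T_e')=o(|Q|)$. After correcting it by Step~2, we have changed $D$ by at most
\[
-\frac{c_\rho\,\nu}{2N_*}-\frac{\alpha(\rho')\,T_e'}{2}+\frac{c_\rho\,\nu}{4N_*}+C\varepsilon(\nu+T_e').
\]
For small $\varepsilon$ this is negative, which contradicts optimality. Hence there are at most $N_*$ stays.

\emph{Step 4: the length of the excursions.} By (A2) and (F1), each excursion can be replaced by an arc of duration at most $T_0+2$ with the same endpoints. Do this for all of them, and correct the displacement. Optimality gives $\alpha(\rho')T_e\le C+C\varepsilon(1+T_e)$, which bounds $T_e$ if $\varepsilon$ is small. The stays are the required intervals, and the last assertion follows from Step~2.
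\end{proof}

\section{Reduction of the Optimality Conditions}\label{sec:nco}

We next show that the adjoints are close to their steady-state values on the intervals just found.

\begin{lemma}[Adjoints]\label{lem:adj}
For every $\varepsilon>0$, the following holds for all sufficiently small $\rho$. Let an optimal solution satisfy $\dist(x)\le\rho$ on at most $N_*$ disjoint intervals of length at least $1$ whose types form a carrying set. Then it is an extremal on these intervals, with a common $\lambda$. Moreover, $|\lambda-\bar\lambda|+|p(t)-\bar p_j|\le\varepsilon$ on each interval of type $j$.
\end{lemma}
\begin{proof}
The pieces on these intervals are jointly optimal for their endpoints and their total displacement, and they lie in $\operatorname{int}\X$. Rescale each of them to $[0,1]$, treat the rates of time as additional positive inputs, and apply Pontryagin's principle to the product system. This gives $\lambda_0\ge0$, $\lambda$ and adjoints $p$, not all zero, for the Hamiltonian $H^0=\lambda_0\ell+\lambda^\top g+p^\top f$. On each piece, $u$ minimizes $H^0$ and the minimum is $0$.

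Suppose that the assertion fails along a sequence $\rho\to0$. Then either $\lambda_0=0$, or the estimate fails at some time after division by $\lambda_0$. We may assume that the number and the types of the intervals are fixed. Choose a subinterval of length $1$ in each interval, containing the time of failure where there is one. Normalize $\lambda_0+|\lambda|+\max|p|=1$, with the maximum taken over these subintervals. This is possible because the adjoint equation is linear and homogeneous if $(\lambda_0,\lambda)=0$.

Along a subsequence, the multipliers converge uniformly. By (F3), the limit solves the adjoint equation along the respective trim, and $H^0$ attains its minimum $0$ at the interior point $\bar u_j$. So $H^0_u=0$. Differentiation in time gives $\ddot p=-A^\top\dot p$ and $B^\top\dot p=0$, and the Kalman condition yields $\dot p=0$.

Thus $H^0$ and its derivative in $(x,u)$ vanish at the trim. The same is true for the multipliers $(1,\bar\lambda,\bar p_j)$. Subtracting, we find that $\lambda-\lambda_0\bar\lambda$ annihilates $V_j$ for every type $j$ that occurs. By (A3), $\lambda=\lambda_0\bar\lambda$. Since $Df$ is onto, also $p=\lambda_0\bar p_j$. The normalization now forces $\lambda_0>0$, and the estimate holds far along the subsequence. This is a contradiction.
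\end{proof}

In the rest of this section, we fix one of the trims and drop its index. We consider arbitrary extremals, optimal or not, for which $(x,p,\lambda)$ lies in a small neighborhood $\mathcal N$ of $(\bar x,\bar p,\bar\lambda)$. The input may take any value in $\U$. The constants $c,C>0$ remain valid when $\mathcal N$ shrinks.

In the coordinates of Lemma~\ref{lem:nf}, let $\mu$ and $\pi$ be the adjoints of $\eta$ and $\xi$. Put $\zeta=(\eta,\mu)$ and $\phi=(\pi_{1k_1},\dots,\pi_{mk_m})$. Then
\[
H=h(\zeta,y,\lambda)+\sum_{i,l}\pi_{il}\bigl(\xi_{i,l+1}+\psi_{il}(\eta,y)\bigr),\qquad h=\langle(1,\lambda),G\rangle+\mu^\top F.
\]
In particular, $H_u=0$ if and only if $\phi=0$. The adjoint equations for $\pi$ are
\begin{equation}\label{eq:pi}
\dot\pi_{i1}=-h_{y_i}+O(|\pi|),\qquad\dot\pi_{il}=-\pi_{i,l-1}+O(|\phi|)\quad(2\le l\le k_i).
\end{equation}
At the trim they give $\pi=0$ and $h_y=0$, and therefore $h_{yy}=K$. Hence $h_y=0$ has a smooth local solution $y=y^*(\zeta,\lambda)$.

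Define the \emph{reduced vector field} $Z(\zeta,\lambda)=(h_\mu,-h_\eta)|_{y=y^*}$, and put
\[
\xi^*_{i1}=y_i^*,\qquad\xi^*_{i,l+1}=\partial_\zeta\xi^*_{il}\,Z-\psi_{il}(\eta,y^*)\quad(1\le l\le k_i),\qquad e_{il}=\xi_{il}-\xi^*_{il}(\zeta,\lambda).
\]
We write $\tilde y=y-y^*=(e_{i1})_i$ and $e=(e_{il})_{l\le k_i}$. Every extremal in $\mathcal N$ satisfies
\begin{equation}\label{eq:e}
\dot\zeta=Z(\zeta,\lambda)+O(|\tilde y|+|\pi|),\qquad\dot e_{il}=e_{i,l+1}+O(|\tilde y|+|\pi|)\quad(1\le l\le k_i).
\end{equation}
At the trim, $Z=0$ and $e_{il}=0$ for all $l\le k_i+1$. So $e$ is small on $\mathcal N$. Since $\bar u$ is interior, the set $\tilde u(x,\U)$ contains a ball of fixed radius around $(\xi^*_{i,k_i+1})_i$. The input minimizes $\phi^\top\tilde u$ over this set, and $K$ is positive definite. Therefore
\begin{equation}\label{eq:sign}
\sum_i\phi_ie_{i,k_i+1}\le-c|\phi|,\qquad|e_{i,k_i+1}|\le C,\qquad h_y^\top\tilde y\ge c|\tilde y|^2,\qquad|h_y|\le C|\tilde y|.
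\end{equation}

We measure the deviation from a singular arc by
\[
W=\sum_i\sum_{l\le k_i}\pi_{il}\,e_{il},\qquad E(I)=\int_I\bigl(|\tilde y|^2+|\phi|\bigr)\dt.
\]
By \eqref{eq:pi} and \eqref{eq:e}, the leading terms of $\dot W$ telescope, which leaves
\[
\dot W=-h_y^\top\tilde y+\sum_i\phi_ie_{i,k_i+1}+O\bigl(|\pi||\tilde y|+|\pi|^2+|\phi||e|\bigr).
\]
Using \eqref{eq:sign}, Young's inequality and the smallness of $e$, we obtain
\begin{equation}\label{eq:W}
\dot W\le-c\bigl(|\tilde y|^2+|\phi|\bigr)+C|\pi|^2.
\end{equation}
The next lemma shows that a small $E$ controls $W$ even on a short interval. Let $k=\max_ik_i$.

\begin{lemma}[Energy estimates]\label{lem:energy}
There is $r_0\in(0,1]$ such that the following holds for $0<r\le r_0$ and every interval $I=[t_1,t_2]$ with $E(I)\le r^{2k+1}$.
\begin{enumerate}
\item[(a)] If $|I|=r$, then $|\pi|^2\le CrE(I)$ and $|W|\le CE(I)$ on $I$.
\item[(b)] If $|I|\ge r$, then $cE(I)\le W(t_1)-W(t_2)$.
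\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_\nu$ be absolutely continuous on an interval of length $s$, and put $z_{\nu+1}=0$. Then
\begin{equation}\label{eq:interp}
\max_ls^{l-1}\|z_l\|_{L^\infty}\le C\Bigl(s^{-1}\|z_1\|_{L^1}+\sum_ls^{l-1}\|\dot z_l-z_{l+1}\|_{L^1}\Bigr).
\end{equation}
For $s=1$, this follows from variation of constants and the equivalence of norms on the polynomials of degree less than $\nu$. The general case follows by scaling.

(a) Let $\bar E\in(0,r^{2k+1}]$ be any upper bound for $E(I)$, and let $P=\max_I|\pi|$. For the $i$th input we use the time scale $s_i=\bar E^{1/(2k_i+1)}\le r$. On each subinterval of $I$ of length $s_i$,
\[
\|\phi\|_{L^1}\le s_i^{2k_i+1},\qquad\|\tilde y\|_{L^1}\le(s_i\bar E)^{1/2}=s_i^{k_i+1},\qquad\|\pi\|_{L^1}\le s_iP.
\]
Apply \eqref{eq:interp} there with $\nu=k_i$, first to $z_l=(-1)^l\pi_{i,k_i+1-l}$ and then to $z_l=e_{il}$. By \eqref{eq:pi}--\eqref{eq:sign}, we get on all of $I$
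\[
|\pi_{il}|\le Cs_i^{\,l}\bigl(s_i^{k_i}+P\bigr),\qquad|e_{il}|\le Cs_i^{1-l}\bigl(s_i^{k_i}+P\bigr)\qquad(1\le l\le k_i).
\]
The first bound gives $P\le C(r\bar E)^{1/2}+CrP$. For small $r_0$, it follows that $P\le C(r\bar E)^{1/2}$. In particular, $P\le Cs_i^{k_i}$ for every $i$. Hence $|\pi_{il}e_{il}|\le Cs_i^{2k_i+1}=C\bar E$. Now take the infimum over $\bar E$.

(b) Cover $I$ by subintervals of length $r$ so that almost every point is covered at most twice. By (a), $\int_I|\pi|^2\dt\le Cr^2E(I)$. Integrate \eqref{eq:W} over $I$ and decrease $r_0$ to absorb this term.
\end{proof}

\begin{prop}[Nearby extremals become singular in finite time]\label{prop:capture}
Let $0<\varepsilon<1/2$. If $\mathcal N$ is small enough, then every extremal that lies in $\mathcal N$ on an interval $[t_1,t_2]$ of length at least $1$ satisfies
\begin{equation}\label{eq:red}
\pi=0,\qquad\xi_{il}=\xi^*_{il}(\zeta,\lambda)\quad(1\le l\le k_i+1),\qquad\dot\zeta=Z(\zeta,\lambda)
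\end{equation}
on $[t_1+\varepsilon,t_2-\varepsilon]$. There the extremal is singular, and $(x,u,p)$ is a smooth function of $(\zeta,\lambda)$.
\end{prop}
\begin{proof}
If $E$ vanishes on an interval, then \eqref{eq:pi} gives $\pi=0$ there, and \eqref{eq:e} gives the rest of \eqref{eq:red}. So it suffices to show, for each subinterval $I_0$ of length $1$, that $E$ vanishes on $I_0$ with end pieces of length $\varepsilon$ removed. We may assume that $E_0=E(I_0)>0$.

Take $c<C$ from Lemma~\ref{lem:energy}, and put
\[
\vartheta=1-c/C,\qquad r_\nu=(\vartheta^\nu E_0)^{1/(2k+1)}\quad(\nu\ge0).
\]
If $\mathcal N$ is small, then $E_0$ is small and $\sum_\nu r_\nu\le\min\{\varepsilon,r_0\}$. Obtain $I_{\nu+1}$ from $I_\nu$ by removing a piece of length $r_\nu$ at each end. We claim that $E(I_\nu)\le\vartheta^\nu E_0=r_\nu^{2k+1}$ for all $\nu$.

This is true for $\nu=0$. If it is true for $\nu$, apply Lemma~\ref{lem:energy}(b) to $I_\nu$ and Lemma~\ref{lem:energy}(a) to its two end pieces. This gives
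\[
cE(I_\nu)\le C\bigl(E(I_\nu)-E(I_{\nu+1})\bigr),
\]
so $E(I_{\nu+1})\le\vartheta E(I_\nu)$. The claim follows, and $E$ vanishes on $\bigcap_\nu I_\nu$.
\end{proof}

The spectrum of the reduced dynamics can be computed without the normal form. With all derivatives taken at the trim, let
\[
\chi(z)=\det\begin{pmatrix}A-z\,\mathrm{Id}&0&B\\H_{xx}&A^\top+z\,\mathrm{Id}&H_{xu}\\H_{ux}&B^\top&0\end{pmatrix}.
\]

\begin{lemma}[Reduced spectrum]\label{lem:chi}
The roots of $\chi$ are the eigenvalues of $\partial_\zeta Z$ at the trim. In particular, $\chi$ is constant if and only if $\kappa=n$.
\end{lemma}
\begin{proof}
A number $z\in\mathbb C$ is a root if and only if the linearization of $\dot x=f$, $\dot p=-H_x$, $H_u=0$, with $\lambda=\bar\lambda$ fixed, has a non-zero solution proportional to $\mathrm e^{zt}$. This property does not depend on the coordinates. Equations \eqref{eq:pi} and \eqref{eq:e} hold for every input, so we may linearize them. Then $\delta\phi=0$ gives successively $\delta\pi=0$, $K\delta\tilde y=0$, and $\delta e_{il}=0$ for all $l\le k_i+1$. The only remaining equation is $\delta\dot\zeta=\partial_\zeta Z\,\delta\zeta$, which has dimension $2(n-\kappa)$.
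\end{proof}

\section{Characterization of Exact Velocity Turnpikes}\label{sec:main}

We write $\chi_j$ for the polynomial $\chi$ at the $j$th trim.

\begin{theorem}[Structure of optimal solutions]\label{thm:main}
Assume (A1)--(A4), and let $\varepsilon>0$. There are $R,\delta,\tau,c,C>0$ such that OCP~\eqref{eq:OCP} is feasible for all data \eqref{eq:data} and the following holds. Every optimal solution is a smooth singular extremal, with a common $\lambda$, on at most $N(N+1)/2$ disjoint intervals whose complement has measure at most $\tau$. On each such interval $[t_1,t_2]$, the pair $(x,u)$ stays within $\varepsilon$ of one $(\bar x_j,\bar u_j)$. Moreover:
\begin{enumerate}
\item[(a)] If $\kappa_j=n$, the solution follows a trim on $[t_1,t_2]$, the adjoint is constant there, and \eqref{eq:KKT} holds.
\item[(b)] If $\chi_j$ has no root on the imaginary axis, there is a trim $(\hat x,\hat u)$ such that
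\[
|x(t)-\hat x|+|u(t)-\hat u|\le C\bigl(\mathrm e^{-c(t-t_1)}+\mathrm e^{-c(t_2-t)}\bigr)\qquad\text{on }[t_1,t_2].
\]
\end{enumerate}
In particular, if $\kappa_j=n$ for all $j$, the OCP has an exact velocity turnpike in direction $\bar Q$.
\end{theorem}
\begin{proof}
At each trim, choose $\mathcal N$ so that Proposition~\ref{prop:capture} holds with end pieces of length $1/4$, and so that \eqref{eq:red} keeps $(x,u)$ within $\varepsilon$ of the trim. Choose $\rho$ so that the extremals of Lemma~\ref{lem:adj} lie in these neighborhoods, and apply Proposition~\ref{prop:coarse}. Discard the intervals shorter than $1$, and shorten the others by $1/4$ at each end. This increases $\tau$ by at most $N_*$. On the resulting intervals, \eqref{eq:red} holds.

(a) If $\kappa_j=n$, there is no variable $\zeta$. So $(x,u,p)$ is a function of the constant $\lambda$ alone.

(b) By Lemma~\ref{lem:chi}, $\partial_\zeta Z$ is hyperbolic. Hence $Z(\cdot,\lambda)$ has a nearby zero $\hat\zeta$, which defines a trim through \eqref{eq:red}. Let $\zeta_-$ and $\zeta_+$ be adapted norms of the stable and unstable components of $\zeta-\hat\zeta$. If $\mathcal N$ was chosen small enough, then for some $c>0$,
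\[
\dot\zeta_-\le-2c\,\zeta_-+c\,\zeta_+,\qquad\dot\zeta_+\ge2c\,\zeta_+-c\,\zeta_-.
\]
So $\zeta_+-\zeta_-$ is non-decreasing. While it is negative, we have $\dot\zeta_-\le-c\zeta_-$, and afterwards we have $\dot\zeta_+\ge c\zeta_+$. Since $\zeta$ is bounded on $[t_1,t_2]$, the estimate holds for $\zeta-\hat\zeta$. By \eqref{eq:red}, it holds for $(x,u)$.
\end{proof}

The converse needs no hyperbolicity. We state it in the coordinates of Lemma~\ref{lem:nf}.

\begin{theorem}[Failure of exactness]\label{thm:converse}
Assume (A1)--(A4) with $\bar Q=\bar g_j/|\bar g_j|$, and let $\kappa_j<n$. For every $\theta>0$ there is a neighborhood of $\bar x_j$ with the following property. Let $x_0=(\eta_0,\xi_0)$ lie in it and satisfy $|\eta_0|>\theta|\xi_0|$, and let $x_T=\bar x_j$ and $Q=R\bar g_j$. Then, for all sufficiently large $R$, no optimal solution follows a trim on any interval of positive length.
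\end{theorem}
\begin{proof}
Fix $\varepsilon<\min\{r_0,1/2\}$, small in terms of $\theta$. Choose $\mathcal N$ so that Proposition~\ref{prop:capture} holds for this $\varepsilon$, and so that $E(I)\le\varepsilon^{2k+1}$ whenever $|I|\le1$. Choose $\rho$ accordingly from Lemma~\ref{lem:adj}.

The set $\{j\}$ is carrying. Link $x_0$ to $\bar x_j$, wait there for the time $R-1$, and correct the displacement by Lemma~\ref{lem:corr}. For $x_0$ near $\bar x_j$ and large $R$, this gives an admissible arc with $D<c_\rho$. By (F2) and Lemma~\ref{lem:adj}, every optimal solution is then an extremal in $\mathcal N$ on all of $[0,T]$. It satisfies \eqref{eq:red} on $[\varepsilon,T-\varepsilon]$. Note that $T\to\infty$ as $R\to\infty$, because $g$ is bounded.

Suppose that the solution follows a trim near some time $t_*$. Since $B$ is injective, this trim is close to $(\bar x_j,\bar u_j)$. So its input is interior, $H_u=0$, and the Kalman condition holds there. As in the proof of Lemma~\ref{lem:adj}, $p$ is constant near $t_*$. Equations \eqref{eq:pi}--\eqref{eq:sign} then give $\pi=0$, $e=0$ and $Z=0$ at $t_*$.

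If $t_*<\varepsilon$, then $W$ vanishes at both ends of $[t_*,t_*+1]$. By Lemma~\ref{lem:energy}(b), $E$ vanishes on this interval, so \eqref{eq:red} holds on it. The case $t_*>T-\varepsilon$ is symmetric. In every case, uniqueness for $\dot\zeta=Z$ shows that $\zeta\equiv\hat\zeta$ and $x\equiv\hat x=(\hat\eta,\hat\xi)$ are constant on $[\varepsilon,T-\varepsilon]$, with $Z(\hat\zeta,\lambda)=0$. By (A1),
\begin{equation}\label{eq:hatx}
(T-2\varepsilon)\,\alpha(\dist(\hat x))\le c_\rho.
\end{equation}

Now let $E=E([0,\varepsilon])$. Since $W(\varepsilon)=0$, Lemma~\ref{lem:energy} gives
\[
cE\le W(0)\le|\pi(0)|\,|e(0)|\le C\sqrt{\varepsilon E}\,|e(0)|.
\]
Hence $\sqrt E\le C\sqrt\varepsilon\,|e(0)|$. Apply Gronwall's lemma to \eqref{eq:e}, backwards from the time $\varepsilon$. This yields
\[
|\zeta(0)-\hat\zeta|\le C\int_0^\varepsilon\bigl(|\tilde y|+|\pi|\bigr)\dt\le C\sqrt{\varepsilon E}\le C\varepsilon\,|e(0)|.
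\]
Since $\hat\xi=\xi^*(\hat\zeta,\lambda)$, we also have $|e(0)|\le|\xi_0-\hat\xi|+C|\zeta(0)-\hat\zeta|$. The constants do not depend on $\varepsilon$. So, if $\varepsilon$ was chosen small enough,
\[
|\eta_0-\hat\eta|\le|\zeta(0)-\hat\zeta|\le\theta\,|\xi_0-\hat\xi|.
\]
If this happened along a sequence $R\to\infty$, then \eqref{eq:hatx} would give $(\hat\eta,\hat\xi)\to0$. We would get $|\eta_0|\le\theta|\xi_0|$, a contradiction.
\end{proof}

Since $\theta$ is arbitrary, the initial states covered by Theorem~\ref{thm:converse} have Lebesgue density one at $\bar x_j$.

\begin{cor}[Characterization]\label{cor:iff}
Assume (A1)--(A4) with $N=1$. The following are equivalent.
\begin{enumerate}
\item[(i)] The OCP has an exact velocity turnpike in direction $\bar Q$.
\item[(ii)] For suitable $R$ and $\delta$, every optimal solution with data \eqref{eq:data} consists of a maneuver, one trim and a maneuver, and the maneuvers have uniformly bounded duration.
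\item[(iii)] $k_1+\dots+k_m=n$.
\item[(iv)] The polynomial $\chi$ is constant.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} gives (iii)$\Rightarrow$(ii) and feasibility, so that (ii)$\Rightarrow$(i). By (A3), $\bar Q=\bar g_1/|\bar g_1|$, so Theorem~\ref{thm:converse} gives (i)$\Rightarrow$(iii). Lemma~\ref{lem:chi} gives (iii)$\Leftrightarrow$(iv).
\end{proof}

\begin{rem}[Steady-state turnpikes]
For $d=1$ and $g\equiv1$, problem \eqref{eq:OCP} is the usual fixed-horizon OCP without symmetry, and (A3) holds with $\bar Q=1$. If $\kappa=n$, then $\lambda$ enters $h$ only as an additive constant, so the trim in Theorem~\ref{thm:main}(a) is $(\bar x,\bar u)$ itself. Under the same assumptions, Corollary~\ref{cor:iff} thus also characterizes exact steady-state turnpikes.
\end{rem}

\section{Illustrative Examples}\label{sec:ex}

We verify (A1) by the following criterion, which uses the available storage of Willems \cite{Willems}.

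\begin{lemma}\label{lem:storage}
Let $w$ vanish at the $N$ trims. Suppose that $w=w_0(x)+\frac{\mathrm d}{\mathrm dt}S_0(x)$ along arcs, with $w_0\ge0$ continuous and $S_0$ bounded on $\X$. Suppose also that $\int_0^1w_0\dt\to0$ implies $\max\dist(x)\to0$ for every sequence of arcs on $[0,1]$. Then (A1) holds.
\end{lemma}
\begin{proof}
By assumption, there is a function $\alpha\le1$ as in (A1) such that $\int w_0\dt\ge\alpha(\max\dist(x))$ on all arcs of duration $1$. Hence $\int(\alpha(\dist(x))-w)\dt\le1+2\sup|S_0|$ on every arc. Let $S(x)\ge0$ be the supremum of this integral over the arcs starting at $x$. Concatenation of arcs gives the inequality in (A1).
\end{proof}

If $\X$ is compact, then by the Arzel\`a--Ascoli theorem it suffices to check that arcs with $w_0\equiv0$ rest at one of the $\bar x_j$.

\subsection{Dubins Problems of Arbitrary Order}

Let $k\ge1$ and let $V:S^1\to(0,\infty)$ be smooth. Consider the time-optimal control of
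\begin{equation}\label{eq:dubins}
\dot q=g(\varphi)=V(\varphi)(\cos\varphi,\sin\varphi)^\top,\qquad\varphi^{(k)}=u\in[-1,1],
\end{equation}
with $x=(\varphi,\dots,\varphi^{(k-1)})\in\X=S^1\times\R^{k-1}$. For $V\equiv1$, this asks for shortest paths with a bound on the $(k-1)$th derivative of the curvature. The case $k=1$ is Dubins' problem, and for $k=2$ optimal inputs can chatter \cite{Sussmann}. A non-constant $V$ models, e.g., a sailing boat; see \cite{DM} for $k=1$.

\begin{theorem}
Let $\mathcal P$ be the convex hull of the curve $g$, and suppose that this curve has non-zero curvature wherever it meets $\partial\mathcal P$. For every $k\ge1$ and every bounded $\X_0$, there are $R,\tau,N_*$ such that the following holds. Every time-optimal path of \eqref{eq:dubins} with $x_0,x_T\in\X_0$ and $|Q|\ge R$ consists of at most $N_*$ straight segments and of maneuvers of total duration at most $\tau$. For $V\equiv1$, one can take $N_*=1$.
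\end{theorem}
\begin{proof}
Fix $\bar Q$. A supporting line of $\mathcal P$ at its boundary point in direction $\bar Q$ gives a $\bar\lambda$ with $w=1+\bar\lambda^\top g(\varphi)\ge0$. At a zero of $w$, we have $\bar\lambda^\top g'=0$, so $w''>0$ by the curvature assumption. Hence there are finitely many zeros $\varphi_j$, and only one if $V\equiv1$. They define the trims $\bar x_j=(\varphi_j,0,\dots,0)$, $\bar u_j=0$.

These trims form a carrying set, and $\det(g,g')=V^2\neq0$, so (A3) holds. A chain of integrators with bounded input is controllable in bounded time on bounded sets, so (A2) holds after enlarging $\X_0$. Assumption (A4) holds with $k_1=k=n$ and $K=w''(\varphi_j)$.

For (A1), take a sequence of arcs on $[0,1]$ with $\int w\dt\to0$. Suppose that the derivatives of $\varphi$ at time $0$ are unbounded. Along a subsequence, their norm $a$ tends to infinity, and $\dot\varphi/a$ converges uniformly to a non-zero polynomial. Then $ca\le|\dot\varphi|\le Ca$ on a fixed subinterval. Substituting $\varphi$ for $t$ there bounds $\int w\dt$ away from zero, a contradiction. So the states are bounded, and every uniform limit has $w\equiv0$ and rests at some $\bar x_j$. Thus Lemma~\ref{lem:storage} applies.

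Theorem~\ref{thm:main}(a) gives the assertion for directions near $\bar Q$. Finitely many such neighborhoods cover the unit circle.
\end{proof}

\subsection{Mechanical Systems}

Consider first a fully actuated system with shape variables $s$ and cyclic velocities $v$,
\[
\mathcal M(s)\begin{pmatrix}\ddot s\\\dot v\end{pmatrix}+\mathcal C(s,\dot s,v)=u,\qquad\ell=\ell_0(s,v)+\frac\omega2|\dot s|^2,\qquad\omega\ge0,
\]
with a positive definite mass matrix $\mathcal M$. Let $x=(s,\dot s,v)$ and $g=(1,v)$, let $\X$ be compact, and let $\ell_0$ have a positive definite Hessian everywhere. Suppose that an interior trim with state $(\bar s,0,\bar v)$ satisfies $\partial_s\ell_0(\bar s,\bar v)=0$, and let $\X_0$ be as in (A2).

Lemma~\ref{lem:storage} applies to $w=\ell-\ell_0(\bar s,\bar v)-\partial_v\ell_0(\bar s,\bar v)(v-\bar v)\ge0$. Full actuation gives the Kalman condition and (A3), with $\bar Q$ in the direction of $(1,\bar v)$. Take $\tilde u=(\ddot s,\dot v)$.
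\begin{itemize}
\item If $\omega=0$, the shape inputs have order $2$, the cyclic inputs have order $1$, and $K$ is the Hessian of $\ell_0$. So $\kappa=n$. For long horizons and mean velocities near $\bar v$, every optimal solution is a maneuver, a trim and a maneuver.
\item If $\omega>0$, all orders equal $1$, and $n-\kappa=\dim s$. The linearized reduced dynamics are $\omega\,\delta\ddot s=\Lambda\,\delta s$, where $\Lambda$ is the Schur complement of $\partial_v^2\ell_0$ in the Hessian and is positive definite. If $\dim s\ge1$, the turnpike is therefore exponential but not exact, however small $\omega$ is.
\end{itemize}

Underactuation can force a concatenation of trims even for a convex cost. Consider the following problem from the class of \cite{FFOW}, with prescribed horizon:
\[
\dot q=v\in\X=[-2,2]^2,\qquad\dot v_1=v_2-v_1^2,\qquad\dot v_2=u\in[-1,1],\qquad\ell=v_1^4.
\]
Here $g=(1,v)$. No trim has velocity $(a,1)$ with $|a|<1$. For this mean velocity, take the two trims $v=(\pm1,1)$, $u=0$, and
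\[
w=v_1^4-2v_2+1=(v_1^2-1)^2-2\dot v_1.
\]
Lemma~\ref{lem:storage} gives (A1). Since $u=\ddot v_1+2v_1\dot v_1$, slow motions of $v_1$ connect the trims, and (A2) holds for a neighborhood $\X_0$ of them. The only carrying set contains both trims, and the vectors $(1,\pm1,1)$ and $(0,1,\pm2)$ span $\R^3$, which gives (A3). Finally, $k_1=2=n$ and $K=8$. Hence, for long horizons and mean velocities near $(a,1)$, every optimal solution consists of at most three exact trims and of maneuvers of bounded duration.

\section{Conclusions}\label{sec:concl}

For strictly dissipative, controllable, input-affine problems of well-defined order, optimal motions to distant targets consist of boundedly many singular arcs and of bounded maneuvers. The arcs are exact trims when the orders add up to the dimension of the reduced state, and for a single optimal trim this condition is necessary as well. When it holds, restricting a planner to sequences of trims and bounded maneuvers loses no optimality, provided that both may be chosen freely.

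The results do not cover trims on the boundary of the constraints, problems in which only some of the inputs enter affinely, or problems that violate the commutation condition in Definition~\ref{def:order}. These cases, and symmetry groups without a translation part, remain open.

\end{document}
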